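\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\head}[1]{\bigskip\noindent\textbf{#1.}}
\newcommand{\K}{\mathcal K}
\newcommand{\I}{\mathcal I}
\newcommand{\El}{\mathcal E}
\newcommand{\T}{\mathcal T}

\title{Polylogarithmic mismatch tolerance of bubbling-free synchronization on sparse random networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extended master stability function describes a nearly synchronized network to first order in the mismatches of its units and couplings. This letter asks how small the mismatches must be for that description to hold in a large nonlinear network. We consider analytic oscillators on a uniformly random graph with $N$ nodes and prescribed degrees at most $\Delta\le N^{1/5}$, with independent bounded mismatches whose laws depend at most on the degree, and with transverse eigenvalues in a fixed interval of stability free of bubbling. We prove that mismatches of size $\delta\le(\Delta\log N)^{-40}$ keep every node nearly synchronized for all time, and that the first-order prediction is accurate to $o(\delta)$. In this range, for chaotic units with random offsets on random regular graphs, the largest error over nodes, times and initial states is $\delta(\log N)^{\theta_*+o(1)}$. The exponent $\theta_*$ is read from the master stability function on a family of ellipses. Lorenz oscillators started at their saddle show that a logarithmic restriction on $\delta$ is needed, and that the result fails for general topologies: after a slight reweighting of few links, mismatches of size $N^{-c}$ cause an error of order one.
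\end{abstract}

\head{Introduction} The master stability function \cite{FY,PC} reduces the linear stability of synchronization among identical units to one low-dimensional equation, evaluated at the eigenvalues of the coupling matrix. Real units are never identical. In \cite{ROH,SBN}, small differences among them enter that equation as forcing terms. Sorrentino and Porfiri \cite{SP} added errors in the outputs and in the couplings, including errors that break the zero-row-sum condition. The resulting extended master stability function is meant to predict the synchronization error for any topology. It is a first-order theory, and its main use is for large networks. We ask whether these two features are compatible.

The nominal network is
\begin{equation}\label{nominal}
\dot x_i=F(x_i)+\sigma\sum_{j=1}^N A_{ij}H(x_j),\qquad x_i\in\mathbb R^n,\quad i=1,\dots,N,
\end{equation}
where $\sigma>0$, $A$ is symmetric, and $A1_N=0$ for $1_N=[1,\dots,1]^T$. The transverse eigenvalues $\omega_2,\dots,\omega_N$ are the eigenvalues of $\sigma A$ on $1_N^\perp$. Let $\K$ be a compact, invariant, asymptotically stable set of $\dot s=F(s)$. Along a path $s(t)$, let $\Phi_\omega(t,t')$ be the transition matrix of
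\[
\dot\gamma=[F_x(s(t))+\omega H_x(s(t))]\gamma,\qquad\omega\in\mathbb C,
\]
where subscripts denote derivatives. We use the master stability function of the least stable orbit,
\[
\Lambda(\omega)=\lim_{t\to\infty}t^{-1}\log\max_{s(0)\in\K}\|\Phi_\omega(t,0)\|,\qquad \Omega=\{\omega:\Lambda(\omega)<0\}.
\]
It equals the maximum of the top Lyapunov exponent over the ergodic measures on $\K$ \cite{Sch,Mor}. The open set $\Omega$ is thus the usual region of stability without bubbling \cite{ABS,ROH}. No hyperbolicity of $\K$ is assumed.

Suppose that the transverse eigenvalues lie in $\Omega$ and that all mismatches have size $\delta$. The eigenvalues control the Euclidean norm of the error, which is of order $\delta\sqrt N$. Linearization requires the error to be small at every node. The standard perturbation argument therefore needs $\delta\ll N^{-1/2}$. We show that a power of $N$ is really needed on some networks, even for independent mismatches. On random networks of bounded degree, with analytic units and independent mismatches, we show that a power of $\log N$ suffices.

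\head{Problem statement} As in \cite{SP}, we allow mismatches in the dynamics, the outputs and the couplings:
\begin{equation}\label{model}
\dot x_i=F(x_i,m_i)+\sigma\sum_{j=1}^N(1+\rho_{ij})A_{ij}H(x_j,m_j).
\end{equation}
Here $m_i\in\mathbb R^k$ collects the parameter errors of node $i$, and $m_i=0$, $\rho_{ij}=0$ gives (\ref{nominal}). The matrix $\Xi=\{\rho_{ij}A_{ij}\}$ need not be symmetric or have zero row-sums. Our assumptions are the following.

(i) $F$ and $H$ are real analytic, and $U$ is a compact neighborhood of $\K$ contained in its basin of attraction.

(ii) The graph is uniform among the simple graphs with prescribed degrees $1\le d_i\le\Delta\le N^{1/5}$. With $S$ its adjacency matrix, $A=(S-\mathrm{diag}(d_i))/\Delta$.

(iii) Given the graph, the node variables $(m_i,\rho_{ii})$ and the link variables $(\rho_{ij},\rho_{ji})$ are all independent, and their components are bounded by $\delta>0$. The law of a node variable depends only on the degree of the node. The link variables have a common law, invariant under exchange of the two components.

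\noindent The mismatches need not have zero mean. We write
\[
L=\Delta\log N,\qquad \bar x=N^{-1}\sum_i x_i,\qquad z_i=x_i-\bar x,
\]
and we let $\Pi$ be the orthogonal projection on $1_N^\perp$. Initially $\bar x(0)\in U$, and either $z(0)=0$ or $z(0)=\Pi m^0$, where $m_i^0$ is a block of $n$ components of $m_i$. The second choice describes random initial offsets. Matrices of size $N$ act on the node index, and Jacobians act on the components. ``With high probability'' means with probability tending to one as $N\to\infty$. The constants $C,c>0$ may change from line to line and do not depend on $N$ or $\delta$.

The analyses in \cite{ROH,SBN,SP}, and their extensions to random networks \cite{MS} and large heterogeneity \cite{NPS}, work with equations linearized about the common motion. Rigorous persistence theorems exist for strong diffusive coupling \cite{PERV,MPM,JKL}. Among them, the nodewise criterion of \cite{JKL} requires, for units that are not contracting, that any two nodes be linked or have a common neighbor. Local limit theorems for dynamics on sparse graphs \cite{ORS,LRW} concern typical nodes over bounded times. The practical importance of the largest error, as opposed to its time average, is stressed in \cite{TAMG}. We know of no earlier result that controls all nodes for all times on sparse random graphs, at polylogarithmic mismatch, under a master stability condition alone.

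\head{Extended master stability function} To first order in $z$ and in the mismatches, $z$ is given by the solution $u$ of
\begin{equation}\label{lin}
\dot u=[F_x+\sigma AH_x]u+\Pi\bigl[F_m m+\sigma AH_m m+\sigma(\Xi1_N)H\bigr],\qquad u(0)=z(0),
\end{equation}
with coefficients evaluated at $(\bar x(t),0)$. In an orthonormal eigenbasis of $A$, this equation splits into the blocks
\begin{equation}\label{blocks}
\dot{\hat u}_a=[F_x+\omega_aH_x]\hat u_a+(F_m+\omega_aH_m)\hat m_a+\sigma(\widehat{\Xi1_N})_aH,\qquad a=2,\dots,N.
\end{equation}
These are the forced equations of \cite{SP}. That paper also corrects the eigenvalues for the coupling errors, a second-order term that we count in the remainder. The extended master stability function $\mathcal M_a$ is the root mean square of $|\hat u_a|$ over time. The prediction is $E\simeq\sum_a\mathcal M_a^2$, where $E$ is the time average of $\sum_i|z_i|^2$.

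\begin{theorem}\label{main}
Assume (i)--(iii), and let $\I\subset\Omega$ be a compact real interval. There are $C$ and $N_0$, depending only on $F,H,\sigma,\K,U,\I$, such that for $N\ge N_0$ and $\delta\le L^{-40}$ the following holds outside an event of probability at most $1/N$. If $\omega_2,\dots,\omega_N\in\I$, then for every $\bar x(0)\in U$ the solution of (\ref{model}) exists for all $t\ge0$, and
\begin{equation}\label{mainbound}
\sup_{t\ge0}\max_i|z_i(t)|\le CL^{13}\delta,\qquad \sup_{t\ge0}\max_i|z_i(t)-u_i(t)|\le CL^{39}\delta^2\le C\delta/L .
\end{equation}
In particular, for averages over any time interval,
\[
\Bigl|(E/N)^{1/2}-\Bigl(N^{-1}\sum_{a=2}^N\mathcal M_a^2\Bigr)^{1/2}\Bigr|\le CL^{39}\delta^2 .
\]
\end{theorem}

The degree sequence is arbitrary, so truncated power laws are included. So are Erd\H os--R\'enyi graphs of polylogarithmic degree without isolated nodes, by conditioning on their degrees.

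The average trajectory depends on the mismatches and runs forever, so we cannot treat it as independent of them. Instead, we construct from the graph and the mismatches a norm in which the nonlinear problem is perturbative along every trajectory. To do so we bound all vectors that can be built from the mismatches by entrywise products and functions of $A$. Such tree expansions are familiar from message passing \cite{BLM}. We estimate them by adapting the polynomial method that Chen, Garza-Vargas, Tropp and van Handel introduced for spectra of random matrices \cite{CGTV}. The moments of our vectors are rational functions of the size of the graph, of polylogarithmic degree. They are therefore controlled by their values on graphs of polylogarithmic size, where passing from the Euclidean to the maximum norm costs little.

We work first in the configuration model. Node $i$ has $d_i$ half-edges, and the $M=\sum_id_i$ half-edges are paired uniformly at random. Nodes and pairs carry independent marks as in (iii), so that each half-edge $h$ has a mark $\rho_h$. If $j(h)$ is the node at the other end of $h$, set
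\[
(Sv)_i=\sum_{h\text{ at }i}v_{j(h)},\qquad (Bv)_i=\frac1{\Delta\delta}\sum_{h\text{ at }i}\rho_hv_{j(h)} .
\]
For every pairing, $A+I_N$ is symmetric and stochastic. Both $A+I_N$ and $B$ have norm at most one in the Euclidean and maximum norms, and the Chebyshev polynomials $\T_j$ satisfy $\|\T_j(A+I_N)\|_2\le1$. On a simple graph,
\begin{equation}\label{Xi}
\Xi=\delta B-\mathrm{diag}(\rho_{ii}d_i/\Delta).
\end{equation}
Put
\[
\Gamma=L^{13},\qquad J=\lceil\log^3N\rceil,\qquad \ell=\lceil\log_2N\rceil,\qquad \nu=2\lceil L^2\rceil .
\]
The \emph{leaves} are the vectors $1_N$ and $(\rho_{ii}d_i/(\Delta\delta))_i$, and the $k$ components of $m/\delta$. Their entries are bounded by one. A \emph{diagram} is an expression built from leaves by the operations
\begin{equation}\label{ops}
(Y,Y')\mapsto\tfrac12YY',\quad Y\mapsto\tfrac12BY,\quad Y\mapsto\tfrac12(A+I_N)Y,\quad Y\mapsto\Gamma^{-1}\T_j(A+I_N)Y\quad(j\le J),
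\end{equation}
where the product is entrywise. Its size $|Y|$ is the number of operations in the expression.

\begin{lemma}\label{moment}
For large $N$, every diagram with $|Y|\le2\ell+1$ satisfies, in the configuration model,
\[
\mathbb E\sum_iY_i^\nu\le4M\,2^{-\nu|Y|}.
\]
\end{lemma}

\begin{proof}
We freeze the expression $Y$, the numbers $\Delta,\delta,\Gamma,J,\ell,\nu$, and the laws of the marks, choosing admissible laws for any unused degrees. We then vary the numbers $n_1,\dots,n_\Delta$ of nodes of each degree, with $M=\sum_ddn_d$ even. Set
\[
D=\nu(2\ell+1)J,\qquad \tau=\frac1{4(D+1)^2},\qquad M_0=\frac{4\Delta^2}{\tau},\qquad M_1=\frac{2M_0}{\tau}.
\]
Then $M_0$ is an even integer, and $2\sqrt{M_1}\le C\Delta^5\log^{12}N\le\Gamma$ for large $N$.

\emph{Small graphs.} If $M\le M_1$, there are at most $M_1$ nodes, so $\|\T_j(A+I_N)\|_\infty\le\sqrt{M_1}$. Each operation in (\ref{ops}) then gains a factor $1/2$, and
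\begin{equation}\label{small}
\|Y\|_\infty\le2^{-|Y|}\quad\text{for every pairing and all marks.}
\end{equation}
This proves the lemma for $M\le M_1$.

\emph{Rationality.} Let $M\ge M_0$. Expand each polynomial in $A$ into products of $S$ and the degree matrix. A factor $S$ or $B$ chooses a half-edge at the current node and moves along its pair. Hence $\sum_iY_i^\nu$ is a weighted sum over branching walks with at most $D$ steps. The weights involve fixed coefficients and the degrees and marks met by the walk.

Group the walks by their trace, that is, by the set of nodes and pairs that they visit. Suppose that a trace has $e\le D$ pairs and $v$ nodes, of which $v_d$ have degree $d$. It is connected, so $e-v+1\ge0$. After averaging over the marks, the total weight of the walks with this trace depends only on its isomorphism type, node degrees included. The number of possible traces of that type is a constant times $\prod_dn_d(n_d-1)\cdots(n_d-v_d+1)$. Each occurs in the pairing with probability $\prod_{j=1}^e(M-2j+1)^{-1}$. In the variables $a=1/M$ and $b_d=dn_d/M$, we obtain
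\[
\frac1M\,\mathbb E\sum_iY_i^\nu=\sum_{\rm types}c_{\rm type}\,a^{e-v+1}\,\frac{\prod_d\prod_{j=0}^{v_d-1}(b_d/d-ja)}{\prod_{j=1}^e(1-(2j-1)a)}=\frac{f(a,b)}{g(a)} .
\]
Here $g(a)=\prod_{j=1}^D(1-(2j-1)a)$, and $f$ is a polynomial of total degree at most $D+1$. On the convex set
\[
\mathcal D=\Bigl\{(a,b):0\le a\le1/M_0,\ b_d\ge0,\ \sum_db_d=1\Bigr\}
\]
we have $1\ge g\ge1-D^2/M_0\ge1/2$.

\emph{Interpolation.} Let $|f|$ attain its maximum over $\mathcal D$ at $p=(a,b)$. We construct a small graph whose parameters are close to $p$. The reciprocals of the even integers $M'\ge M_0$ have gaps less than $2/M_0^2\le\tau/(2M_0)$. One of them therefore satisfies
\[
(1-\tau)a+\frac{\tau}{2M_0}\le\frac1{M'}\le(1-\tau)a+\frac\tau{M_0},
\]
and then $M'\le M_1$. Take $n'_d=\lceil(1-\tau)b_dM'/d\rceil$ for $d\ge2$, and $n'_1=M'-\sum_{d\ge2}dn'_d$. Since $\tau M'\ge\Delta^2$, we have $n'_1\ge(1-\tau)b_1M'$. The parameters of this degree sequence thus have the form $p'=(1-\tau)p+\tau p''$ with $p''\in\mathcal D$.

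A.~A.~Markov's inequality states that a polynomial $\phi$ of degree at most $D+1$ obeys $\max|\phi'|\le2(D+1)^2\max|\phi|$ on $[0,1]$. Applied to $f$ on the segment from $p$ to $p''$, it gives $|f(p')|\ge|f(p)|/2$. By (\ref{small}), $|f(p')|\le2^{-\nu|Y|}$. Hence $|f/g|\le4\cdot2^{-\nu|Y|}$ on all of $\mathcal D$.
\end{proof}

\begin{lemma}\label{norm}
Assume (ii) and (iii). For large $N$, with probability at least $1-1/N$, there is a norm $\|\cdot\|_*$ on $\mathbb C^N$ in which every leaf has norm at most one and
\begin{gather*}
\|v\|_\infty\le\|v\|_*\le\|v\|_2,\qquad\|vv'\|_*\le2\|v\|_*\|v'\|_*,\\
\|A\|_*\le3,\qquad\|\Pi\|_*\le2,\qquad\|\Xi\|_*\le4\delta,\qquad\|\T_j(A+I_N)\|_*\le\Gamma\quad(j\le J).
\end{gather*}
\end{lemma}

\begin{proof}
By Lemma \ref{moment}, a diagram with $|Y|\le2\ell+1$ violates
\begin{equation}\label{good}
\|Y\|_\infty\le\min(1,2^{1-|Y|})
\end{equation}
with probability at most $4M2^{-\nu}$. In prefix notation, such a diagram is a word of length at most $4\ell+3$ in $J+k+6$ letters. There are therefore $e^{O(\log N\log\log N)}$ of them.

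McKay's formula \cite{McK} states that, for $\Delta=o(M^{1/4})$, the pairing is simple with probability $\exp(-\lambda-\lambda^2+o(1))$, where $\lambda=\sum_id_i(d_i-1)/(2M)\le\Delta/2$. Conditioned on being simple, the marked graph has the law (ii)--(iii). Since $\nu\ge2\Delta^2\log^2N$, all the bounds (\ref{good}) hold under that law with probability at least $1-1/N$.

On this event, call \emph{atoms} the diagrams of size at most $\ell$ and the vectors in the Euclidean unit ball. Define the unit ball of $\|\cdot\|_*$ as the absolutely convex hull of the atoms. Every atom has maximum norm at most one, which gives the comparison of norms.

Each operation (\ref{ops}) sends atoms to atoms. If an argument lies in the Euclidean unit ball, so does the result. Otherwise the result is a diagram of size at most $2\ell+1$. If its size exceeds $\ell$, then (\ref{good}) bounds its Euclidean norm by $\sqrt N2^{-\ell}\le1$. Linearity and bilinearity now give the bounds for the product, $A$, $B$ and $\T_j$. The bound for $\Xi$ follows from (\ref{Xi}), and that for $\Pi$ from $|\bar v|\le\|v\|_\infty$.
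\end{proof}

We also need a standard robustness property. Call $\dot s-F(s)$ the \emph{defect} of a path $s$. For each compact $\mathcal C\subset\Omega$, all paths that start in $U$ and have uniformly small enough defect stay in a fixed compact set and satisfy
\begin{equation}\label{decay}
\|\Phi_\omega(t,t')\|\le Ce^{-c(t-t')},\qquad t\ge t',\quad\omega\in\mathcal C .
\end{equation}
Indeed, subadditivity and compactness give a time $T_0$ with $\|\Phi_\omega(T_0,0)\|\le1/4$ on $\K\times\mathcal C$. By asymptotic stability, a path with small defect enters a prescribed neighborhood of $\K$ within a bounded time and remains there. By continuity, each later window of length $T_0$ contracts by a factor $1/2$.

\begin{proof}[Proof of Theorem \ref{main}]
We work on the event of Lemma \ref{norm}. For arrays with several components, $\|\cdot\|_*$ denotes the largest norm of a component.

Choose a contour $\mathcal C\subset\Omega$ around $\I$. Choose a cutoff $\chi$ on $\mathbb R$, of Gevrey class 2, that equals one on $\I$ and whose support avoids $\mathcal C$. For $w\in\mathcal C$, expand
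\[
\frac{\chi(\sigma\lambda)}{w-\sigma\lambda}=\sum_{j\ge0}c_j(w)\T_j(\lambda+1),\qquad-2\le\lambda\le0 .
\]
The $c_j$ are Fourier coefficients of a Gevrey function, so $|c_j(w)|\le Ce^{-c\sqrt j}$ uniformly in $w$. On $1_N^\perp$, the series evaluated at $A$ equals $(w-\sigma A)^{-1}$. For every $j$, the comparison of norms gives $\|\T_j(A+I_N)\|_*\le\sqrt N$. Thus, on $1_N^\perp$,
\[
\|(w-\sigma A)^{-1}\|_*\le C\Gamma+C\sqrt N\sum_{j>J}e^{-c\sqrt j}\le C\Gamma .
\]
The transition operator of the homogeneous part of (\ref{lin}) is
\[
\Psi(t,t')=\frac1{2\pi i}\oint_{\mathcal C}(w-\sigma A)^{-1}\otimes\Phi_w(t,t')\,dw ,
\]
as one checks on each transverse eigenvector. As long as $\bar x$ has small defect, (\ref{decay}) gives
\begin{equation}\label{prop}
\|\Psi(t,t')\|_*\le C\Gamma e^{-c(t-t')} .
\end{equation}
The forcing and the initial value in (\ref{lin}) have norm at most $C\delta$. Hence $\|u\|_*\le C_1\Gamma\delta$ for a constant $C_1$.

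Consider the maximal time interval on which $\|z\|_*\le2C_1\Gamma\delta$. Averaging (\ref{model}) shows that the defect of $\bar x$ is at most $C\Gamma\delta$ while $\bar x$ remains in a fixed compact set. Since $\Gamma\delta\to0$, the robustness property keeps $\bar x$ in that set, and (\ref{prop}) applies.

The Taylor series of $F$ and $H$ about $(\bar x,0)$ have uniform Cauchy bounds. By the product inequality, they converge in $\|\cdot\|_*$ at $(z,m)$. It follows that $z$ solves (\ref{lin}) with an additional transverse forcing of norm at most $C(\|z\|_*+\delta)^2$. By (\ref{prop}),
\[
\|z-u\|_*\le C\Gamma^3\delta^2 .
\]
Since $\Gamma^2\delta\to0$, this gives $\|z\|_*\le\frac32C_1\Gamma\delta$ for large $N$. The interval is therefore $[0,\infty)$, and (\ref{mainbound}) follows. The last assertion follows from the triangle inequality and $\sum_i|u_i|^2=\sum_a|\hat u_a|^2$.
\end{proof}

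\head{Error at the worst node} We now take a uniformly random $(q+1)$-regular graph, with $q\ge2$ fixed and $\Delta=q+1$. An eigenvalue $w$ of $S$ corresponds to $\omega=\sigma(w/(q+1)-1)$, and we use this relation to pass between the two variables. For $\theta\le1/2$, let $\El_\theta$ be the filled ellipse bounded by
\[
w=\zeta+q/\zeta,\qquad|\zeta|=q^\theta,
\]
and set
\[
\psi(\theta)=\max_{\El_\theta}\Lambda .
\]
For $0<\theta\le1/2$, this ellipse is the spectrum of the infinite regular tree on $\ell^{1/\theta}$ \cite{FN}. The degenerate ellipse $\El_{1/2}$ is the real segment $|w|\le2\sqrt q$. By Friedman's theorem \cite{Fri}, any neighborhood of it contains all transverse eigenvalues with high probability. So $\psi(1/2)<0$ is the master stability condition, and it makes Theorem \ref{main} applicable. The ellipse $\El_0$ contains $\omega=0$, so $\psi(0)>0$ for chaotic units.

The theorem of \cite{Sch,Mor} on maximal growth rates, applied on $\K\times\El_\theta$, gives
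\begin{equation}\label{uniform}
\psi(\theta)=\lim_{t\to\infty}t^{-1}\log\max_{\K\times\El_\theta}\|\Phi_\omega(t,0)\| .
\end{equation}
It also shows that this rate is attained by some $\omega\in\El_\theta$ and some ergodic measure on $\K$. By the maximum principle and Hadamard's three-circles theorem in $\zeta$, the function $\psi$ is convex and continuous. If $\psi(1/2)<0<\psi(0)$, it has a unique zero $\theta_*\in(0,1/2)$.

\begin{theorem}\label{law}
Assume (i) and (iii) on the random $(q+1)$-regular graph, with $\psi(1/2)<0<\psi(0)$ and $\delta\le L^{-40}$. Let
\[
e_N=\sup_{\bar x(0)\in U}\ \sup_{t\ge0}\ \max_i|z_i(t)| .
\]
For every $\varepsilon>0$, with high probability, $e_N\le\delta(\log N)^{\theta_*+\varepsilon}$.

Suppose further that $z(0)=0$ and that the only mismatches are offsets, $F(x,m)=F(x)+m$, whose $n$ components are independent and equal to $\pm\delta$ with equal probability. Then, with high probability, also $e_N\ge\delta(\log N)^{\theta_*-\varepsilon}$.
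\end{theorem}

Although the coupling matrix has real spectrum, the exponent involves the master stability function in the complex plane. For example, $H(x)=x$ gives $\Lambda(\omega)=\Lambda(0)+\mathrm{Re}\,\omega$, so that
\[
\sigma(q^{\theta_*}-1)(q^{1-\theta_*}-1)=(q+1)\Lambda(0).
\]

\begin{proof}
Let $P_r$ be the polynomials for which $P_r(S)$ counts non-backtracking walks of length $r$. Their generating function is
\[
\sum_{r\ge0}P_r(x)\xi^r=\frac{1-\xi^2}{1-x\xi+q\xi^2}.
\]
For $\xi=\zeta/q$ and $w=\zeta+q/\zeta$, it yields $(w-x)^{-1}=\sum_r\xi^{r+1}P_r(x)/(1-\xi^2)$ for $x$ inside the ellipse through $w$. By Cauchy's formula, every entire matrix function has an expansion $g=\sum_rk_rP_r$. For each $\theta<1/2$,
\begin{equation}\label{coef}
\|k_r\|\le C_\theta\,q^{-r(1-\theta)}\max_{\El_\theta}\|g\|,\qquad\max_{\El_\theta}|P_r|\le C_\theta\,q^{r(1-\theta)} .
\end{equation}
The second bound follows from the generating function by partial fractions and the maximum principle.

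\emph{Upper bound.} Fix $\theta\in(\theta_*,1/2)$ and $0<\beta<1/2-\theta$. By (\ref{blocks}), $u(t)$ is a sum of $k+1$ terms $g(S)\Pi v$, where $v$ is a component of $m$ or the vector $\Xi1_N$. By (\ref{decay}), the entire functions $g$ are bounded on $\El_\theta$, uniformly in $t$ and $\bar x(0)$.

Friedman's theorem and (\ref{coef}) give $\|P_r(S)\Pi\|_2\le Cq^{r(1/2+\beta)}$. Given the graph, $v$ is linear in independent bounded variables, and its mean is a multiple of $1_N$. Hoeffding's inequality and a union bound give, with high probability and for all $r$,
\[
\|P_r(S)\Pi v\|_\infty\le C\delta\min\bigl\{q^r,\ q^{r(1/2+\beta)}\sqrt{\log N+r}\bigr\},
\]
where the first bound just counts walks. Multiply by the bound on $k_r$ and split the sum at $q^r=\log N$. This gives $\|u(t)\|_\infty\le C\delta(\log N)^{\theta+\beta}$. Since $\theta+\beta$ can be taken arbitrarily close to $\theta_*$, Theorem \ref{main} completes the upper bound.

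\emph{An amplifying distance.} Choose $\theta_0\in(0,\theta_*)$ at which $\psi$ is differentiable. Then $\psi(\theta_0)>0$ and $V=-\psi'(\theta_0)/\log q>0$. Take $\omega_0\in\El_{\theta_0}$ and an ergodic measure attaining (\ref{uniform}). Let $s(t)$ be an orbit that is typical for this measure, in the sense of Oseledets' theorem for both $\Phi_{\omega_0}$ and $\Phi_0$. Along $s$, define
\[
g(\omega)=\int_0^{t_0}\Phi_\omega(T,t)\,dt=\Phi_\omega(T,0)\int_0^{t_0}\Phi_\omega(0,t)\,dt .
\]
We fix $t_0>0$ so small that the last integral is invertible at $\omega_0$. Then $\|g(\omega_0)\|=e^{(\psi(\theta_0)+o(1))T}$ as $T\to\infty$. The coefficients $k_r$ of $g$ are real matrices. Put $a_r=q^r\|k_r\|$. By (\ref{uniform}) and (\ref{coef}), for each fixed $\theta<1/2$ and uniformly in $r$,
\begin{equation}\label{ar}
a_r\le q^{r\theta}e^{(\psi(\theta)+o(1))T},\qquad\sum_ra_rq^{-r\theta_0}\ge e^{(\psi(\theta_0)-o(1))T}.
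\end{equation}

Fix $0<\beta<V$. Apply the first bound with $\theta=\theta_0-\kappa$ for $r>(V+\beta)T$, and with $\theta=\theta_0+\kappa$ for $r<(V-\beta)T$. These two ranges contribute at most
\[
\exp\bigl\{[\psi(\theta_0)-\kappa\beta\log q+o(\kappa)]T+o(T)\bigr\}
\]
to the sum in (\ref{ar}), which is negligible for small fixed $\kappa$. Since $\psi(\theta_0)>0$, for large $T$ there is an $r_0$ with
\[
|r_0-VT|\le\beta T,\qquad a_{r_0}\ge q^{r_0\theta_0}.
\]
Define $T$ by $q^{(V+\beta)T}=\frac12\log N$. If $\theta_0$ is close to $\theta_*$ and $\beta$ is small, then $a_{r_0}\ge(\log N)^{\theta_*-\varepsilon/2}$. We may assume $\varepsilon<\theta_*$. Taking $\theta=-1$ in (\ref{ar}) also gives $\sum_{r>R}a_r\le1$ for some $R\ge r_0$ of order $\log\log N$.

\emph{A rare region.} The next step is an argument of Lifshitz type. With high probability, all but $o(N)$ nodes have a ball of radius $R$ that is a tree. We can therefore select $N^{1-o(1)}$ disjoint balls of this kind. At the center of such a ball, $P_r(S)m$ is the sum of $m$ over the sphere of radius $r$, for $r\le R$.

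Choose an entry $(\alpha,\alpha')$ of $k_{r_0}$ with modulus at least $\|k_{r_0}\|/n$. The sphere of radius $r_0$ has at most $\frac34\log N$ nodes. With probability at least $N^{-3/4}$, component $\alpha'$ of $m$ has the sign of that entry on the whole sphere. The other terms in component $\alpha$ of $\sum_{r\le R}k_rP_r(S)m$ are independent of these signs and have a symmetric law. Their sum is nonnegative with probability at least $1/2$. The balls are independent, so with high probability both events occur in one of them.

Also $|\bar m|\le\delta N^{-1/3}$ with high probability, while $\|g\|\le e^{CT}$ at $\omega=0$. Subtracting the mean of $m$ therefore changes the result by $o(\delta)$. We conclude that
\[
\max_i|(g(S)\Pi m)_i|\ge\delta(a_{r_0}/n-C).
\]
The vector $g(S)\Pi m$ is the difference, at time $T$, of the two linear responses along $s$ that start from zero at times $0$ and $t_0$. One of them has at least half this size. Denote it by $u^s$, and its starting time by $t_1$.

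\emph{Following the orbit.} It remains to find an initial state whose average stays close to $s$. By Lyapunov regularity \cite{BP}, the equation $\dot\gamma=F_x(s)\gamma+e$ has a linear solution operator on $C([t_1,T])$ of norm $e^{o(T)}=L^{o(1)}$. It is obtained by integrating forward on the Oseledets subspaces with nonpositive exponents, and backward on the others. By contraction, each continuous $e$ with $|e|\le C\Gamma\delta$ determines a solution $s_e$ of $\dot s_e=F(s_e)+e$, depending continuously on $e$, with
\[
|s_e-s|\le L^{o(1)}\Gamma\delta\quad\text{on }[t_1,T].
\]

Start all nodes at $y$ at time $t_1$, and let $e_y$ be the defect of the average. By the proof of Theorem \ref{main}, $|e_y|\le C\Gamma\delta$ for all $y\in U$. The continuous map $y\mapsto s_{e_y}(t_1)$ sends a small closed ball about $s(t_1)$ into itself, so it has a fixed point by Brouwer's theorem. For this $y$, uniqueness of solutions gives $\bar x=s_{e_y}$. By (\ref{prop}), the linear responses along $\bar x$ and along $s$ differ by at most $C\Gamma^2\delta\sup|\bar x-s|$. Together with (\ref{mainbound}), this gives
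\[
\|z(T)-u^s(T)\|_\infty\le L^{39+o(1)}\delta^2=o(\delta),
\]
and the lower bound follows.
\end{proof}

\head{A network of Lorenz oscillators} We now show that neither the logarithmic restriction on $\delta$ nor the restriction on the topology can be dropped. We keep the random regular graph, and take $H(x)=x$, $\rho_{ij}=0$ and
\[
F(x,m)=F_x(0)x+Q(x)+m(v+e_3),
\]
where
\[
F_x(0)=\begin{pmatrix}-10&10&0\\28&-1&0\\0&0&-8/3\end{pmatrix},\qquad Q(x)=\begin{pmatrix}0\\-x^1x^3\\x^1x^2\end{pmatrix},\qquad e_3=\begin{pmatrix}0\\0\\1\end{pmatrix}.
\]
Here $v$ is a right eigenvector for the positive eigenvalue $h$ of $F_x(0)$. Let $l$ be the left eigenvector with $l\cdot v=1$. The $m_i$ are independent and equal to $\pm\delta$ with equal probability. We take for $\K$ the global attractor of the Lorenz system. It contains the origin, so $\Lambda(0)\ge h$. We fix $\sigma$ with $\sigma(\sqrt q-1)^2>(q+1)\Lambda(0)$, which means $\psi(1/2)<0$.

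Fix $\eta>0$, however small, and a node $o$. Define $A^\sharp$ by multiplying by $1+\eta$ the weights of the links inside the ball of radius $\lfloor\frac14\log_qN\rfloor$ about $o$, and adjusting the diagonal to keep zero row-sums. Only $O(N^{1/4})$ links change. Since $(1+\eta)A\preceq A^\sharp\preceq A$, each eigenvalue changes by a factor of at most $1+\eta$.

\begin{theorem}\label{lorenz}
Start all the Lorenz oscillators at the origin. There are $c,\delta_0,r_*>0$ such that each of the following holds with high probability.

(a) On the network $A$, if $(\log N)^{-c}\le\delta\le\delta_0$, the states of two nodes differ by at least $r_*$ at some time.

(b) On the network $A^\sharp$, the same happens if $N^{-c}\le\delta\le L^{-40}$. Yet the transverse eigenvalues of $\sigma A^\sharp$ lie in a fixed compact interval in $\Omega$, and its first-order response along every orbit in $\K$ is at most $C\delta\sqrt{\log N}$ at all nodes and times.
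\end{theorem}

\begin{proof}
On a large sphere centered at $(0,0,38)$, the vector field points strictly inward for small $\delta$. Diffusive coupling preserves this property, so all solutions below remain in a fixed ball. Suppose that two network solutions have the same initial state and obey the same equations at all nodes at distance less than $R$ from node $i$. Iterating the Lipschitz estimate $R$ times bounds their difference at $i$, up to time $T$, by
\begin{equation}\label{cone}
C(C_2T)^R/R!\le C2^{-R}\qquad\text{if }R\ge6C_2T .
\end{equation}

Next, let $\dot s=F_x(0)s+Q(s)+\epsilon f(t)$, with $s(0)=0$ and $|f|\le C$. Define $T$ by $\epsilon e^{hT}=\varrho$, where $\varrho$ is a small constant. Since $\|e^{tF_x(0)}\|\le Ce^{ht}$, variation of constants gives $|s(t)|\le C\epsilon e^{ht}$ on $[0,T]$, and then
\begin{equation}\label{saddle}
l\cdot s(T)=\varrho\int_0^Te^{-ht}\,l\cdot f(t)\,dt+O(\varrho^2).
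\end{equation}

(a) Balls of radius $R=\lfloor\frac12\log_q\log N\rfloor$ have $O(\sqrt{\log N})$ nodes, and there are $N^{1-o(1)}$ disjoint ones. With high probability, one of them has $m_j=\delta$ throughout and another has $m_j=-\delta$ throughout. Take $\epsilon=\delta$ and $\delta_0\le\varrho/2$. For small $c$, (\ref{cone}) shows that up to time $T$ the two centers follow, within $o(1)$, single oscillators with parameters $\pm\delta$. By (\ref{saddle}), their values of $l\cdot x(T)$ differ by at least $\varrho/h-C\varrho^2-o(1)$. A small $\varrho$ proves (a).

(b) Let $x^{(1)}$ and $x^{(2)}$ be the solutions on the networks $A$ and $(1+\eta)A$, with the same mismatches. Theorem \ref{main} applies to both. In either network the average obeys
\[
\dot{\bar x}=F_x(0)\bar x+Q(\bar x)+N^{-1}\sum_iQ(z_i)+\bar m(v+e_3).
\]
For $c<1/3$, we have $|\bar m|\le\delta N^{-1/3}=o(\delta^2)$ with high probability. By (\ref{blocks}) and (\ref{decay}), $\sum_i|u_i|^2\le CN\delta^2$, and by Theorem \ref{main}, $z_i=u_i+o(\delta)$. So (\ref{saddle}) applies with $\epsilon=\delta^2$.

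On bounded time intervals $\bar x=O(\delta^2)$. Up to $o(\delta)$ in root mean square over the nodes, $u$ is then the linear response at the origin. Its modes are
\[
\hat m_a\bigl[\phi_{h+\omega_a}(t)\,v+\phi_{-8/3+\omega_a}(t)\,e_3\bigr],\qquad\phi_\lambda(t)=\int_0^te^{\lambda t'}dt' .
\]
Since $l_3=v_3=0$, we have $l\cdot Q(\alpha v+\alpha'e_3)=-l_2v_1\alpha\alpha'$, and $l_2v_1\ne0$. Orthonormality of the modes and dominated convergence give
\[
l\cdot\bar x(T)=-\varrho\,\frac{l_2v_1}{N\delta^2}\sum_{a=2}^N\hat m_a^2\,\Theta(\omega_a)+O(\varrho^2)+o(1),
\]
where
\[
\Theta(\omega)=\int_0^\infty e^{-ht}\phi_{h+\omega}(t)\,\phi_{-8/3+\omega}(t)\,dt .
\]
The function $\Theta$ is continuous and strictly increasing for $\omega<-h$. Hence $\Theta(\omega)-\Theta((1+\eta)\omega)$ has a positive lower bound on a fixed interval containing the transverse spectrum. The two networks have the same $\hat m_a$, and $\sum_{a\ge2}\hat m_a^2=N(\delta^2-\bar m^2)$. For small $\varrho$, the averages $\bar x^{(1)}(T)$ and $\bar x^{(2)}(T)$ therefore differ by at least a positive constant.

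Let $R=\lfloor\frac14\log_qN\rfloor$, and choose a node $o'$ at distance more than $2R+1$ from $o$. Since $T\le2c\,h^{-1}\log N$, the estimate (\ref{cone}) applies for small $c$. At time $T$, the solution on $A^\sharp$ is thus within $o(1)$ of $x^{(2)}$ at $o$, and of $x^{(1)}$ at $o'$. By Theorem \ref{main}, these two values are within $o(1)$ of the respective averages. This proves the separation.

Finally, $\Omega$ is the half-plane $\mathrm{Re}\,\omega<-\Lambda(0)$. The comparison of eigenvalues places the transverse spectrum of $\sigma A^\sharp$ in a fixed interval $\I\subset\Omega$. The first-order response has the form $g(\sigma A^\sharp)\Pi m$, where by (\ref{decay}) $g$ is analytic and uniformly bounded near $\I$. Its coefficients in the Chebyshev polynomials of $\I$ decay exponentially. By Hoeffding's inequality, with high probability and for all $j$, the $j$th polynomial applied to $\Pi m$ has maximum norm at most $C\delta\sqrt{\log N+j}$. Summing over $j$ gives the stated bound.
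\end{proof}

Part (b) has a simple mechanism. The quadratic terms turn zero-mean errors into a systematic drift of order $\delta^2$, whose value depends on the local coupling weights. Two regions with different weights then behave as oscillators with different parameters. The instability of the common motion separates them before the coupling can act across the distance between them.

\head{Conclusions} The extended master stability function \cite{SBN,SP} predicts the error of a nearly synchronized network from its spectral decomposition. For analytic units outside the bubbling regime, we have proved this prediction for the full nonlinear dynamics on sparse random graphs, at every node and for all times, under independent mismatches that are only polylogarithmically small. On random regular graphs with random offsets, the master stability function also gives the exact exponent of the largest error.

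The prediction does not extend to all topologies at this mismatch level. In the Lorenz example, two networks with almost equal spectra have tolerances of different orders, a power of $1/\log N$ and a power of $1/N$. This example concerns the worst node and a particular initial state. It makes no claim about the time-averaged error of typical orbits.

The exponent $40$ is not optimized. Theorem \ref{law} suggests that the true tolerance on random regular graphs is $(\log N)^{-\theta_*+o(1)}$, but we have not proved this. Our linear equation is evaluated along the true average trajectory. Replacing that trajectory by a nominal orbit, as is done in practice \cite{SP}, requires in addition the statistical stability of the attractor.

\end{document}
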